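# Sharp Terminal Singularities for Nonautonomous Riccati Equations of Parabolic Boundary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite horizon linear-quadratic problem for a nonautonomous parabolic equation with boundary control is studied when the Green map gains $\alpha<\frac12$ powers of the generator, the dynamics is Hölder continuous of order $\delta$ in time, and the final cost satisfies the usual closability condition. The feedback gain is known to be $O((T-t)^{\alpha-1})$. It is shown to be $O((T-t)^{-(1-\alpha)/(1+2\delta)})$ if $\alpha+\delta<\frac12$, and $O((T-t)^{-1/2}|\log(T-t)|)$ otherwise; both rates are optimal in this class. For strongly parabolic systems with Dirichlet control the critical exponent is $\delta=\frac14$. Below it the power rate is attained by a system controlled through one component, whereas control of the whole boundary datum gives $O((T-t)^{-1/2-\varepsilon})$ for every $\varepsilon>0$.

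## Introduction

Fix $T>0$ and two complex Hilbert spaces $H$, $U$. Given $s\in[0,T[$ and $x\in H$, we minimize

$$J_s(u)=\int_s^T\{(M(t)y(t)\,|\,y(t))+(N(t)u(t)\,|\,u(t))\}\,dt+(P_Ty(T)\,|\,y(T))\tag{0.1}$$

among the controls $u\in L^2(s,T;U)$, where

$$y(t)=U(t,s)x+\int_s^tU(t,r)B(r)u(r)\,dr,\qquad B(r):=-A(r)G(r).\tag{0.2}$$

Here $U(t,s)$ is the parabolic evolution operator of the family $\{A(t)\}$, and the Green map $G(t)$ takes values in the domain of $[-A(t)]^\alpha$, with $\alpha<\frac12$. No smoothing is required of $P_T$.

Acquistapace and Terreni [AT2], continuing [AFT], proved that the optimal cost operator $P(t)$ is a classical solution of the differential Riccati equation on $[0,T[$. The gain and the optimal pair may blow up at $T$, and they obtained ([AT2], Theorem 4.3 and (5.9))

$$\|B(t)^*P(t)\|\le c(T-t)^{\alpha-1},\quad\|\hat u(t)\|\le c(T-t)^{\alpha-1}\|x\|,\quad\|\hat y(t)\|\le c(T-t)^{2\alpha-1}\|x\|.\tag{0.3}$$

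Estimates of this type originate in the autonomous theory of Lasiecka and Triggiani, see [LT, Chapter 1]; for nonanalytic semigroups see [LTu]. The power $(T-t)^{\alpha-1}$ also defines the uniqueness class in the recent paper [AB]. We know of no published improvement of it for general $P_T$.

The Hölder exponent $\delta$ of the dynamics does not appear in (0.3), and in [AT2] it is lowered whenever convenient. We ask whether *the strength of the terminal singularity depends on the time regularity of the coefficients*. It does, but only below a threshold. For $0<\tau\le T$ set

$$\omega_{\alpha,\delta}(\tau):=\begin{cases}\tau^{-\beta},\quad\beta:=\dfrac{1-\alpha}{1+2\delta},&\text{if }\alpha+\delta<\frac12,\\[2mm]\tau^{-1/2}\log(eT/\tau)&\text{if }\alpha+\delta\ge\frac12.\end{cases}\tag{0.4}$$

We prove the following.

1. Under the hypotheses of Section 1, the gain and the optimal control are $O(\omega_{\alpha,\delta}(T-t))$, and the optimal state is $O(\omega_{\alpha,\delta}(T-t)^{1-2\alpha})$, uniformly in the initial time. Thus none of the exponents in (0.3) is ever attained. Under the closedness assumption of [AT2] we also get $\|P'(t)\|\le c\,\omega_{\alpha,\delta}(T-t)^2$.

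2. For every $\alpha,\delta\in\,]0,\frac12[$ the bounds for the gain, the control and the state are attained along a sequence of times. If $\alpha+\delta<\frac12$, this happens with an invertible $P_T$, and the bound for $P'$ is attained too.

3. For the strongly parabolic systems of Section 6, with Dirichlet control through an arbitrary bounded input operator, the bounds for the gain and the optimal pair hold with the endpoint value $\alpha=\frac14$. For each $\delta<\frac14$ they are attained by a $2\times2$ system with one controlled component and $P_T=1$. If the whole boundary datum is controlled, the exponent of the gain is at most $\frac12+\varepsilon$, however small $\delta>0$ is.

The exponent $\beta$ has a simple origin. The optimal control is bounded in $L^2$, so a peak of width $h$ has height at most about $h^{-1/2}$. At distance $\tau$ from $T$, coefficients of class $C^\delta$ can produce a peak of width $h$ and height $h^\delta\tau^{\alpha-1}$. The two heights agree when $h^{-1/2}=\tau^{-\beta}$.

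The tools are classical. The Euler equation is taken from [LT] and [AT2], and the way of freezing coefficients from [AT1]. Taylor approximation combined with polynomial inequalities is familiar from quantitative analytic continuation (see, e.g., [V]). Section 6 uses the blow-up and iteration method of regularity theory (see [G]).

Section 1 states the assumptions, and Section 2 recalls the optimality system. Section 3 contains the basic estimate for the adjoint equation. The upper bounds are proved in Section 4 and their optimality in Section 5. Section 6 treats parabolic systems.

Throughout, $c$ denotes positive constants independent of $x,p,s,t,\tau,h$ and of the index of any sequence. We write $a\asymp b$ when $a/b$ lies between two such constants.

## 1. Assumptions

**Hypothesis 1.1.** The operators $A(t)$, $t\in[0,T]$, are closed and densely defined in $H$. For some $\vartheta\in\,]\pi/2,\pi[$ we have $\|[\lambda-A(t)]^{-1}\|\le c(1+|\lambda|)^{-1}$ in the closed sector $|\arg\lambda|\le\vartheta$.

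**Hypothesis 1.2.** There are $\rho,\mu\in\,]0,1]$, with $\delta:=\rho+\mu-1\in\,]0,\frac12[$, such that in the same sector
$$\|A(t)[\lambda-A(t)]^{-1}[A(t)^{-1}-A(s)^{-1}]\|\le c|t-s|^\mu(1+|\lambda|)^{-\rho}.$$
The same holds for $\{A(t)^*\}$.

**Hypothesis 1.3.** For some $\alpha\in\,]0,\frac12[$ we have $\Gamma(\cdot):=[-A(\cdot)]^\alpha G(\cdot)\in C^\delta([0,T],\mathcal L(U,H))$.

**Hypothesis 1.4.** $M(\cdot)$ and $N(\cdot)$ are Hölder continuous, with any exponent, and take bounded self-adjoint values. Moreover $M(t)\ge0$ and $N(t)\ge\nu>0$.

**Hypothesis 1.5.** $P_T\ge0$ is bounded and self-adjoint, and $P_T^{1/2}L_{0T}$ is closable ($L_{0T}$ is defined in Section 2).

**Remark 1.6.** These are the assumptions of [AT2], with two differences. We do not normalize $\delta$ to be smaller than $\alpha$, since its true value matters here. We also require closability instead of closedness, as in [LT] and [AT2, Remark 3.2]. Closedness is automatic when $P_T$ is invertible.

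Under Hypotheses 1.1 and 1.2, the function $r\mapsto U(t,r)^*p$ is of class $C^1$ on $[0,t[$, with derivative $-A(r)^*U(t,r)^*p$. This derivative is bounded if $p\in D(A(t)^*)$, and in general

$$\|U(t,r)\|+(t-r)\|A(r)^*U(t,r)^*\|\le c.\tag{1.1}$$

See [AFT] and [AT2, Remark 1.8(i) and Lemma 6.7]. Since $B(r)^*=\Gamma(r)^*[-A(r)^*]^{1-\alpha}$, the moment inequality gives

$$\|B(r)^*U(t,r)^*\|\le c(t-r)^{\alpha-1},\qquad0\le r<t\le T.\tag{1.2}$$

In (0.2), $U(t,r)B(r)$ means the adjoint of this operator.

## 2. The Optimal Pair

Let $(L_su)(t)$ be the integral in (0.2). By (1.2), $L_s$ is bounded from $L^2(s,T;U)$ to $L^2(s,T;H)$, uniformly in $s$. For $p\in H$ put

$$v_p(\sigma):=B(T-\sigma)^*U(T,T-\sigma)^*p,\qquad0<\sigma\le T.\tag{2.1}$$

Consider the map $u\mapsto(L_su)(T)$ on controls vanishing near $T$. Its adjoint is $p\mapsto v_p(T-\cdot)$, with domain $\{p:v_p\in L^2(0,T-s;U)\}\supseteq D(A(T)^*)$. Hence the map is closable. Its closure is the operator $L_{sT}$ of [AT2, (2.7)–(2.8)].

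Let $F_s$ be the closure of $P_T^{1/2}L_{sT}$, so that $F_s^*=L_{sT}^*P_T^{1/2}$. The last term in (0.1) is understood as $\|P_T^{1/2}U(T,s)x+F_su\|^2$ on $D(F_s)$, and as $+\infty$ elsewhere.

The functional $J_s$ is continuous, strictly convex and coercive on $D(F_s)$ with the graph norm. So it has a unique minimizer $\hat u=\hat u(\cdot,s;x)$, with state $\hat y(t)=\varphi(t,s)x$. Set
$$\zeta:=P_T^{1/2}U(T,s)x+F_s\hat u,\qquad p:=P_T^{1/2}\zeta.$$
From $J_s(\hat u)\le J_s(0)$ we get

$$\|\hat u\|_{L^2}+\|\hat y\|_{L^2}+\|p\|\le c\|x\|.\tag{2.2}$$

The first variation reads $(N\hat u+L_s^*M\hat y\,|\,u)+(\zeta\,|\,F_su)=0$ for all $u\in D(F_s)$. Thus $\zeta\in D(F_s^*)$ and

$$-N(t)\hat u(t)=v_p(T-t)+\int_t^TB(t)^*U(r,t)^*M(r)\hat y(r)\,dr.\tag{2.3}$$

We always use the representative of $\hat u$ given by (2.3). As in [AT2, (5.7)], the Riccati operator is

$$P(s)x=U(T,s)^*p+\int_s^TU(r,s)^*M(r)\hat y(r)\,dr.\tag{2.4}$$

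Therefore $B(s)^*P(s)x$ is the right-hand side of (2.3) at $t=s$.

## 3. The Adjoint Trajectories

By (2.2) and (2.3), the function $v_p$ is bounded in $L^2$. In this section we convert that information into a pointwise bound. Write
$$\mathcal A_\sigma:=A(T-\sigma)^*,\qquad w(\sigma):=U(T,T-\sigma)^*p.$$
Then $w'=\mathcal A_\sigma w$ and $\|w(\sigma)\|+\sigma\|\mathcal A_\sigma w(\sigma)\|\le c\|p\|$.

**Definition 3.1.** We say that *property* $\mathbf A(\alpha,\delta)$ holds if there are $c>0$ and $\kappa\in\,]0,\frac14]$ for which the following is true. Whenever $\|p\|\le1$, $0<\tau\le T$ and $0<h\le\kappa\tau/2$, there is a holomorphic function $g:\{|z-\tau|<\kappa\tau\}\to U$ with

$$\sup\|g\|\le c\tau^{\alpha-1},\qquad\sup_{\tau-h\le\sigma\le\tau}\|v_p(\sigma)-g(\sigma)\|\le c\,(h^\delta\tau^{\alpha-1}+\tau^{-1/2}).\tag{3.1}$$

The weighted Hölder estimates of [AT2] approximate $v_p$ by a constant, with error $h^\delta\tau^{\alpha-1-\delta}$. The additional factor $\tau^\delta$ in (3.1) is responsible for the threshold.

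**Proposition 3.2.** *Under Hypotheses 1.1–1.3, property $\mathbf A(\alpha,\delta)$ holds.*

*Proof.* Put $\theta:=1-\alpha$, so that $\delta<\theta<1$. Let
$$\kappa:=\tfrac14\sin(\vartheta-\tfrac\pi2),\qquad\sigma_0:=\tau/2,\qquad\sigma_1:=\tau-2h.$$
Define $K_a(\xi,r):=\mathcal A_ae^{\xi\mathcal A_a}[\mathcal A_a^{-1}-\mathcal A_r^{-1}]$. Hypothesis 1.2 and the Dunford integral over $|\arg\lambda|=\vartheta$ give, for fixed $\eta>0$,

$$\|(-\mathcal A_a)^\eta K_a(\xi,r)\|\le c|a-r|^\mu\int_0^\infty l^{\eta-\rho}e^{l\xi\cos\vartheta}dl\le c|a-r|^\mu\xi^{\rho-1-\eta}.\tag{3.2}$$

Differentiating $r\mapsto e^{(\sigma-r)\mathcal A_a}w(r)$ we obtain, for $0<b<a\le\sigma$,

$$e^{(\sigma-a)\mathcal A_a}w(a)=e^{(\sigma-b)\mathcal A_a}w(b)+\int_b^aK_a(\sigma-r,r)\mathcal A_rw(r)\,dr.\tag{3.3}$$

Fix $\sigma\in[\tau-h,\tau]$. We write $X\approx Y$ if $\|X-Y\|\le ch^\delta\tau^{-\theta}$, and note that $h^{\delta+\alpha}\tau^{-1}\le h^\delta\tau^{-\theta}$.

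*Step 1.* Take $a=\sigma$ and $b=\sigma_1$ in (3.3), and apply $(-\mathcal A_\sigma)^\theta$. By (3.2), the integral has norm at most
$$c\tau^{-1}\int_{\sigma_1}^\sigma(\sigma-r)^{\delta-\theta}dr\le ch^{\delta+\alpha}\tau^{-1}.$$
Hence $(-\mathcal A_\sigma)^\theta w(\sigma)\approx(-\mathcal A_\sigma)^\theta e^{(\sigma-\sigma_1)\mathcal A_\sigma}w(\sigma_1)$.

*Step 2.* Write $\mathcal A:=\mathcal A_{\sigma_1}$. We have
$$(\lambda-\mathcal A_\sigma)^{-1}-(\lambda-\mathcal A)^{-1}=\mathcal A_\sigma(\lambda-\mathcal A_\sigma)^{-1}[\mathcal A^{-1}-\mathcal A_\sigma^{-1}]\,\mathcal A(\lambda-\mathcal A)^{-1},$$
and $\|\mathcal A(\lambda-\mathcal A)^{-1}w(\sigma_1)\|\le c\min\{1,(|\lambda|\tau)^{-1}\}$. Since $h\le\sigma-\sigma_1\le2h$, replacing $\mathcal A_\sigma$ by $\mathcal A$ in the last expression of Step 1 produces an error of at most
$$ch^\mu\int_0^\infty l^{\theta-\rho}e^{lh\cos\vartheta}\min\{1,(l\tau)^{-1}\}\,dl\le ch^\delta\int_0^\infty l^{\theta-1}\min\{1,(l\tau)^{-1}\}\,dl=ch^\delta\tau^{-\theta}.$$
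Here we used $l^{1-\rho}e^{lh\cos\vartheta}\le ch^{\rho-1}$. Thus $(-\mathcal A_\sigma)^\theta w(\sigma)\approx(-\mathcal A)^\theta e^{(\sigma-\sigma_1)\mathcal A}w(\sigma_1)$.

*Step 3.* By (3.3) with $a=\sigma_1$ and $b=\sigma_0$, the last vector equals $(-\mathcal A)^\theta e^{(\sigma-\sigma_0)\mathcal A}w(\sigma_0)+\Phi(\sigma)$, where
$$\Phi(\sigma):=\int_{\sigma_0}^{\sigma_1}(-\mathcal A)^\theta K_{\sigma_1}(\sigma-r,r)\mathcal A_rw(r)\,dr.$$
Using (3.2) with $\eta=\theta$ and $\eta=\theta+1$, we find $\|\Phi(\tau)\|\le c\tau^{-\theta}$ and
$$\|\Phi'(\sigma)\|\le c\tau^{-1}\int_{\sigma_0}^{\sigma_1}(\sigma-r)^{\delta-\theta-1}dr\le c\tau^{-1}h^{\delta-\theta}.$$
Hence $\Phi(\sigma)\approx\Phi(\tau)$.

Finally, Hypothesis 1.3 gives $v_p(\sigma)\approx\Gamma(T-\tau)^*(-\mathcal A_\sigma)^\theta w(\sigma)$. So the second estimate in (3.1) holds for
$$g(z):=\Gamma(T-\tau)^*\big[(-\mathcal A)^\theta e^{(z-\sigma_0)\mathcal A}w(\sigma_0)+\Phi(\tau)\big].$$
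If $|z-\tau|<\kappa\tau$, then $|z-\sigma_0|\ge\tau/4$ and $|\arg(z-\sigma_0)|\le\arcsin2\kappa<\vartheta-\pi/2$. This gives the holomorphy of $g$ and the first estimate. □

By a *weight* we mean one of the functions $\tau^{-b}$, with $\frac12<b<1$, or the function $\tau^{-1/2}\log(eT/\tau)$, on $]0,T]$. The estimate we need is

$$\|v_p(\tau)\|\le c\,\omega(\tau)\big(\|p\|+\|v_p\|_{L^2(0,\tau;U)}\big),\qquad p\in H,\quad0<\tau\le T.\tag{3.4}$$

**Proposition 3.3.** *Property $\mathbf A(\alpha,\delta)$ implies (3.4) with $\omega=\omega_{\alpha,\delta}$.*

*Proof.* Let $Q$ be a $U$-valued polynomial of degree less than $n$. Expand it in Legendre polynomials on $[\tau-h,\tau]$. The Cauchy–Schwarz inequality and the identity $\sum_{j<n}(2j+1)=n^2$ give

$$\|Q(\tau)\|\le nh^{-1/2}\|Q\|_{L^2(\tau-h,\tau;U)}.\tag{3.5}$$

We may assume $\|p\|+\|v_p\|_{L^2(0,\tau;U)}\le1$. Let $Q$ be the Taylor polynomial of $g$ at $\tau$, of degree $n-1$. By (3.1) and Cauchy's estimates, on $[\tau-h,\tau]$ we have
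$$\|v_p-Q\|\le E:=c\big[h^\delta\tau^{\alpha-1}+\tau^{-1/2}+\tau^{\alpha-1}(h/\kappa\tau)^n\big].$$
Then (3.5) yields $\|v_p(\tau)\|\le nh^{-1/2}+2nE$.

If $\alpha+\delta\ge\frac12$, take $h=\kappa\tau/2$ and $n=\lceil\log_2(2T/\tau)\rceil$. Then $E\le c\tau^{-1/2}$, and (3.4) follows.

If $\alpha+\delta<\frac12$, then $\beta>\frac12$. Take $h=\frac12\kappa T(\tau/T)^{2\beta}$ and a fixed $n$ with $n(2\beta-1)\ge1$. Since $2\beta\delta+\alpha-1=-\beta$, both $h^{-1/2}$ and $E$ are at most $c\tau^{-\beta}$. □

## 4. Estimates Near the Final Time

**Proposition 4.1.** *In the setting of Section 2, assume (1.1), (1.2), Hypotheses 1.4 and 1.5, and (3.4) for some weight $\omega$. Then for $0\le s\le t<T$ and $x\in H$,*

$$\|B(t)^*P(t)\|\le c\,\omega(T-t),\quad\|\hat u(t,s;x)\|\le c\,\omega(T-t)\|x\|,\quad\|\varphi(t,s)\|\le c\,\omega(T-t)^{1-2\alpha}.\tag{4.1}$$

*Proof.* Let $\|x\|\le1$, and set
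$$\psi(t):=\omega(T-t),\qquad If(t):=\int_s^T|t-r|^{\alpha-1}f(r)\,dr.$$
A weight is decreasing and bounded away from zero. It satisfies $\omega(\tau/2)\le c\,\omega(\tau)$ and $\int_0^\tau\omega\le c\tau\omega(\tau)$. Splitting the integral at $r=(T+t)/2$, we therefore get $I\psi\le c\psi$.

By (2.2) and (2.3) we have $\|p\|+\|v_p\|_{L^2(0,T-s;U)}\le c$. So (3.4) gives $\|v_p(T-t)\|\le c\psi(t)$ on $[s,T[$. It follows from (2.3) and (0.2) that

$$\|\hat u(\cdot)\|\le c\psi+cI\|\hat y(\cdot)\|,\qquad\|\hat y(\cdot)\|\le c+cI\|\hat u(\cdot)\|.\tag{4.2}$$

Iterating, we obtain $\|\hat u(\cdot)\|\le c_m(\psi+I^{2m}\|\hat u(\cdot)\|)$ for each $m$. For large $m$, Young's inequality shows that $I^{2m}$ maps $L^2$ into $L^\infty$, uniformly in $s$. Hence $\|\hat u(t)\|\le c\psi(t)$ almost everywhere.

Next let $k:=\psi(t)^{-2}$. In (0.2) use this pointwise bound where $t-r<k$, and the $L^2$ bound elsewhere. Since $\psi$ is increasing and $\alpha<\frac12$,
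$$\|\hat y(t)\|\le c\big(1+k^\alpha\psi(t)+k^{\alpha-1/2}\big)\le c\psi(t)^{1-2\alpha}.$$
In particular $\|\hat y(\cdot)\|\le c\psi$. So the right-hand side of (2.3) is bounded by $c\psi(t)$ at every $t\in[s,T[$. The choice $t=s$ gives the estimate of the gain. □

Propositions 3.2, 3.3 and 4.1 prove the main estimate.

**Theorem 4.2.** *Under Hypotheses 1.1–1.5, the estimates (4.1) hold with the weight $\omega=\omega_{\alpha,\delta}$ defined by (0.4).*

The Hölder exponents of $M$ and $N$ play no role in this theorem.

**Corollary 4.3.** *Under Hypotheses 1.1–1.5, let $P_T^{1/2}L_{0T}$ be closed. Then*

$$\Big|\,\|P'(t)\|-\|N(t)^{-1/2}B(t)^*P(t)\|^2\Big|\le c(T-t)^{-1},\qquad t\in[0,T[.\tag{4.3}$$

*In particular, $\|P'(t)\|\le c\,\omega_{\alpha,\delta}(T-t)^2$.*

*Proof.* After lowering $\rho$ and $\delta$, all the hypotheses of [AT2] hold. By Theorem 8.2 there, $P\in C^1([0,T[,\mathcal L(H))$ and
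$$P'+\Lambda P=-M+(B^*P)^*N^{-1}B^*P,$$
where $\Lambda P$ is the bounded extension of $A^*P+PA$. The estimates (7.15)–(7.18) of [AT2] give $\|\Lambda(t)P(t)\|\le c(T-t)^{-1}$. □

## 5. Optimality of the Rates

Since $N(t)\hat u(t,t;x)=-B(t)^*P(t)x$, a lower bound for the gain is also a lower bound for the control.

**Theorem 5.1.** *Let $\alpha,\delta\in\,]0,\frac12[$, $T=1$ and $\omega=\omega_{\alpha,\delta}$. There is a problem satisfying Hypotheses 1.1–1.5, with $A$ constant and self-adjoint, $M=0$ and $N=1$, and there are times $t_k<t_k'<1$ with $t_k\to1$, such that*

$$\|B(t_k)^*P(t_k)\|\ge c\,\omega(1-t_k),\qquad\|\varphi(t_k',t_k)\|\ge c\,\omega(1-t_k')^{1-2\alpha}.\tag{5.1}$$

*Moreover:*

(i) *If $\alpha+\delta<\frac12$, then $P_T$ is invertible, and the same lower bounds hold for $\sup_{\|x\|=1}\|\hat u(t_k,0;x)\|$ and $\|\varphi(t_k',0)\|$, respectively.*

(ii) *If $\alpha+\delta\ge\frac12$, then the problem is autonomous.*

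*Proof.* The problem is an orthogonal sum of finite-dimensional blocks, each with a scalar control. A block is determined by:

- an integer $n\ge1$ and numbers $0<4h\le\tau\le\frac12$;
- a vector $q\in\mathbb R^n$ with $|q|\le1$, and a number $\eta\in\{0,1\}$;
- a function $b:[0,1]\to[0,1]$ with $\delta$-Hölder seminorm at most $1$.

Its equations are
$$y_0'=-y_0,\qquad y_j'=-\frac j\tau y_j+\frac{\tau^{\alpha-1}}n\,b(1-t)u\quad(1\le j\le n),\qquad y_*'=-\frac1hy_*+h^{\alpha-1}u,$$
and its final cost is
$$\Big|y_0+\sum_{j=1}^nq_jy_j\Big|^2+\eta\,(|y_0|^2+|y_*|^2).$$

In each block $A\le-1$ and $\|P_T\|\le3$. The components of $\Gamma(t)$ are $0$, $n^{-1}j^{\alpha-1}b(1-t)$ and $1$. Hence any countable orthogonal sum of blocks satisfies Hypotheses 1.1–1.4. Hypothesis 1.5 holds because vectors with finitely many nonzero blocks belong to the domain of $L_{0T}^*P_T^{1/2}$.

The minimization splits over the blocks. Fix one block, and let $x$ be the unit vector of its coordinate $y_0$. Put
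$$v(\sigma):=\frac{\tau^{\alpha-1}}n\,b(\sigma)\sum_{j=1}^nq_je^{-j\sigma/\tau},\qquad v_*(\sigma):=h^{\alpha-1}e^{-\sigma/h}.$$
Let $a:=\hat y_0(1)+\sum_jq_j\hat y_j(1)$ and $a_*:=\eta\hat y_*(1)$. These numbers are real, and $a_*^2\le J_s(0)\le2$. The Euler equation (2.3) and the state equation give

$$-\hat u(1-\sigma)=av(\sigma)+a_*v_*(\sigma),\qquad a\Big(1+\int_0^{1-s}v^2\Big)=e^{s-1}-a_*\int_0^{1-s}vv_*.\tag{5.2}$$

We shall choose a sequence of blocks with $\tau\to0$ such that, for $s=1-\tau$,

$$h^{-1/2}\asymp\omega(\tau),\qquad-\hat u(1-\sigma)\ge ch^{-1/2}\quad\text{for }\tau-h\le\sigma\le\tau.\tag{5.3}$$

This proves (5.1) with $t_k=1-\tau$ and $t_k'=1-\tau+h$. Indeed, the first inequality is (5.3) at $\sigma=\tau$. For the second, $\omega(\tau-h)\asymp\omega(\tau)$ and

$$-\hat y_*(t_k')=h^{\alpha-1}\int_{\tau-h}^{1-s}e^{-(\sigma-\tau+h)/h}\,[-\hat u(1-\sigma)]\,d\sigma\ge ch^{\alpha-1/2}.\tag{5.4}$$

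(i) For large $k$ take
$$\tau=2^{-k},\quad h=\tau^{2\beta},\quad n=q_1=\eta=1,\quad b(\sigma)=(2h-|\sigma-\tau|)_+^\delta.$$
The final costs are uniformly positive definite, so $P_T$ is invertible.

The function $v$ is nonnegative and supported in $[\tau/2,3\tau/2]$. Since $h^\delta\tau^{\alpha-1}=h^{-1/2}$, we have $\int_0^1v^2\le c$ and $v\ge ch^{-1/2}$ on $[\tau-h,\tau]$. Moreover
$$\sup_{\sigma\ge\tau/2}v_*(\sigma)=h^{\alpha-1}e^{-\tau/2h}\to0,$$
because $2\beta>1$.

By (5.2), $a\ge c$ for large $k$, and $-\hat u(1-\sigma)=av(\sigma)+o(1)$ uniformly on $[\tau/2,1-s]$. This holds uniformly for $s\in[0,1-\tau]$. So (5.3) and (5.4) hold for all such $s$, including $s=0$.

(ii) For $n=1,2,\dots$ take
$$\tau=\exp\Big(-\frac{4n}{1/2-\alpha}\Big),\quad h=\frac\tau{8n^2},\quad\eta=0,\quad b\equiv1.$$
Then $h^{-1/2}\asymp\tau^{-1/2}\log(e/\tau)$. Let $\mathcal P_j$ be the Legendre polynomials, and set
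$$R:=\frac1n\sum_{j<n}(2j+1)\mathcal P_j,\qquad\ell(z):=1-\frac{2(ez-1)}{e-1},\qquad zR(\ell(z))=:\sum_{j=1}^nd_jz^j.$$

On the circle $|z|=1$ we have $|\ell(z)|\le6$. Laplace's formula
$$\mathcal P_j(\xi)=\frac1\pi\int_0^\pi\big(\xi+\sqrt{\xi^2-1}\cos\phi\big)^jd\phi$$
then gives $|R(\ell(z))|\le n13^n$. By Parseval's identity, $n|d|\le n^213^n\le e^{4n}$. So $q:=n\tau^{1/2-\alpha}d$ satisfies $|q|\le1$, and with this choice
$$v(\sigma)=\tau^{-1/2}zR(\ell(z)),\qquad z=e^{-\sigma/\tau}.$$

As $\sigma$ runs from $0$ to $\tau$, the point $\ell(z)$ runs from $-1$ to $1$ with speed at most $4/\tau$. Since $\int_{-1}^1R^2=2$, we get
$$\int_0^\tau v^2d\sigma=\int_{1/e}^1zR(\ell(z))^2dz\le1.$$
Also $R(1)=n=\max_{[-1,1]}|R|$, so Markov's inequality gives $|R'|\le n^3$ on $[-1,1]$. For $\sigma\in[\tau-h,\tau]$ it follows that $R(\ell(z))\ge n-4n^3h/\tau=n/2$, that is, $v(\sigma)\ge ch^{-1/2}$. As $a_*=0$, (5.2) now implies (5.3). □

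**Remark 5.2.** In case (i), Corollary 4.3 applies and gives $\|P'(t_k)\|\ge c(1-t_k)^{-2\beta}$ for large $k$. In case (ii) we have only shown that $P_T^{1/2}L_{0T}$ is closable. We do not know whether the full power of the logarithm is needed when it is closed.

## 6. Examples

Let $\Omega\subset\mathbb R^d$ be bounded and of class $C^2$, with outer normal $\mathbf n$. Let $a_{ij}(t,x)$ be complex $m\times m$ matrices such that, for some $0<\gamma\le\delta<\frac12$ and $\nu_0>0$,

$$a_{ij}\in C^\gamma([0,T],C^1(\overline\Omega))\cap C^\delta([0,T],C(\overline\Omega)),\qquad\operatorname{Re}\sum_{i,j}(a_{ij}\xi_j\,|\,\xi_i)\ge\nu_0\sum_i|\xi_i|^2.\tag{6.1}$$

Let $c_0\ge0$, and let $\Pi:U\to L^2(\partial\Omega)^m$ be bounded. The state equation is

$$y_t=\sum_{i,j}D_i(a_{ij}D_jy)-c_0y\quad\text{in }\Omega,\qquad y=\Pi u\quad\text{on }\partial\Omega.\tag{6.2}$$

Take $H=L^2(\Omega)^m$, and let $A(t)$ be the Dirichlet realization of the elliptic operator. By elliptic regularity, $A(t)$ and $A(t)^*$ have domain $(H^2\cap H_0^1)^m$, with graph norms uniformly equivalent to the $H^2$ norm. Hence Hypotheses 1.1 and 1.2 hold with $\rho=1$ and $\mu=\gamma$, and (1.1) is available. In this section $\delta$ denotes the exponent in (6.1).

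Green's formula gives $B(t)^*w=-\Pi^*\sum_{i,j}\mathbf n_ja_{ij}^*D_iw$. By the trace inequality $\|Dw\|_{L^2(\partial\Omega)}\le c\|w\|^{1/4}\|w\|_{H^2}^{3/4}$,

$$\|B(t)^*w\|+\frac{\|B(t)^*w-B(s)^*w\|}{|t-s|^\delta}\le c\|w\|^{1/4}\|w\|_{H^2}^{3/4}.\tag{6.3}$$

So (1.2) holds with $\alpha=\frac14$. Section 2 and Proposition 4.1 therefore apply with this value of $\alpha$, without Hypothesis 1.3. The integral in (2.4) converges in $H^{7/4}$, which justifies applying $B(s)^*$ under the integral sign.

**Theorem 6.1.** *Under (6.1) and Hypotheses 1.4 and 1.5, consider the problem (0.1), (6.2), and let $\alpha=\frac14$.*

(i) *The estimates (3.4) and (4.1) hold with*
$$\omega(\tau)=\tau^{-3/(4+8\delta)}\ \text{ if }\delta<\tfrac14,\qquad\omega(\tau)=\tau^{-1/2}\log(eT/\tau)\ \text{ if }\delta\ge\tfrac14.$$

(ii) *If $U=L^2(\partial\Omega)^m$ and $\Pi=1$, they also hold with $\omega(\tau)=\tau^{-1/2-\varepsilon}$, for every $\varepsilon\in\,]0,\frac12[$ and all $\gamma,\delta$ as in (6.1).*

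*Proof of* (i). By Propositions 3.3 and 4.1 it suffices to verify $\mathbf A(\frac14,\delta)$. Let $\|p\|\le1$, and take $\kappa,\sigma_0,\sigma_1$ as in Proposition 3.2. Set
$$K(\xi):=B(T-\tau)^*e^{\xi\mathcal A_\tau},\qquad f(r):=(\mathcal A_r-\mathcal A_\tau)w(r).$$
By (6.3), $\|K(\xi)\|\le c|\xi|^{-3/4}$ for $|\arg\xi|\le\arcsin2\kappa$, and $\|K'(\xi)\|\le c\xi^{-7/4}$ for $\xi>0$. By (6.1), for $r\in[\sigma_0,\tau]$,
$$\|f(r)\|\le c(\tau-r)^\delta\|w(r)\|_{H^2}+c\|w(r)\|_{H^1}\le c(\tau-r)^\delta\tau^{-1}+c\tau^{-1/2}.$$

Let $\sigma\in[\tau-h,\tau]$. By (6.3), up to an error $ch^\delta\tau^{-3/4}$ the vector $v_p(\sigma)$ equals
$$B(T-\tau)^*w(\sigma)=K(\sigma-\sigma_0)w(\sigma_0)+\Phi(\sigma)+\int_{\sigma_1}^\sigma K(\sigma-r)f(r)\,dr,$$
where $\Phi(\sigma):=\int_{\sigma_0}^{\sigma_1}K(\sigma-r)f(r)\,dr$. The integral over $[\sigma_1,\sigma]$ has norm at most
$$E:=ch^{1/4}(h^\delta\tau^{-1}+\tau^{-1/2})\le c(h^\delta\tau^{-3/4}+\tau^{-1/2}).$$
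For $r\le\sigma_1$ we have $\sigma-r\ge(\tau-r)/2$. Hence $\|\Phi'(\sigma)\|\le cE/h$ and $\|\Phi(\tau)\|\le c\tau^{-3/4}$. Thus $g(z):=K(z-\sigma_0)w(\sigma_0)+\Phi(\tau)$ satisfies (3.1).

*Proof of* (ii). We prove (3.4). Now $-v_p$ is the full conormal derivative of $w$. Extend $w$ by zero outside $\Omega$.

*Step 1.* For $\xi\in\partial\Omega$ let $Q_r:=\{|x-\xi|<r\}\times\,]\tau-r^2,\tau[$ and $\Sigma_r:=Q_r\cap(\partial\Omega\times\mathbb R)$. We claim that for every $\eta>0$ there are $c_\eta$ and $r_\eta\in\,]0,\frac12]$, independent of $p,\tau,\xi$, such that

$$\int_{Q_r}|w|^2\le\eta\int_{Q_{2r}}|w|^2+c_\eta r^3\int_{\Sigma_{2r}}|v_p|^2\qquad\text{if }r\le r_\eta\text{ and }8r^2\le\tau.\tag{6.4}$$

Suppose not, and take counterexamples with constant $k$ and radius $r_k\le1/k$. After parabolic rescaling and normalization we obtain functions $W_k$ on the standard cylinder $Q_2$ with
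$$\|W_k\|_{L^2(Q_2)}=1,\qquad\|W_k\|^2_{L^2(Q_1)}\ge\eta.$$
Their conormal derivatives $V_k$ on the rescaled boundaries tend to $0$ in $L^2$. Along a subsequence, the rescaled domains converge locally in $C^1$ to a half-space, and the rescaled coefficients converge uniformly to constant matrices satisfying the ellipticity condition in (6.1).

The extended function $W_k$ solves the rescaled system in all of $Q_2$, with source equal to $V_k$ times surface measure. By the trace inequality this source tends to $0$ in $L^2(H^{-1})$. Caccioppoli's inequality bounds $DW_k$ in $L^2(Q_{3/2})$, and so $\partial_\sigma W_k$ is bounded in $L^2(H^{-1})$ there. By the Aubin–Lions lemma, a subsequence converges in $L^2(Q_{3/2})$ to a function $W$.

The limit $W$ solves a homogeneous parabolic system with constant coefficients, and it vanishes outside a half-space. Solutions of such systems are smooth and real analytic in the space variables [E]. Hence $W=0$, which contradicts $\|W\|^2_{L^2(Q_1)}\ge\eta$. This proves (6.4).

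*Step 2.* Assume $\|p\|+\|v_p\|_{L^2(0,\tau;U)}\le1$. Let $\Omega_r:=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<r\}$, and set
$$Z_r:=\Omega_r\times\,]\tau-r^2,\tau],\qquad\mathcal E(r):=\int_{Z_r}|w|^2.$$
Sum (6.4) over a maximal $r/2$-separated subset of $\partial\Omega$. The cylinders $Q_r$ cover $Z_{r/2}$ up to a null set, and the overlap of the cylinders $Q_{2r}$ is bounded in terms of $d$.

Fix $J>3$. Choosing $\eta$ small and renaming $r$, we obtain
$$\mathcal E(r/4)\le4^{-J}\mathcal E(r)+cr^3\qquad\text{for }r\le R:=\min\{2r_\eta,\sqrt{\tau/2}\}.$$
Iteration gives $\mathcal E(r)\le c(r/R)^J\mathcal E(R)+cr^3$ for $r\le R$. Since $\mathcal E(R)\le cR^2$, we conclude that

$$\mathcal E(r)\le cr^3\qquad\text{for }r:=R^{1+1/(J-3)}.\tag{6.5}$$

*Step 3.* We show that, for this $r$,

$$\|v_p(\tau)\|\le cr^{-5/2}\mathcal E(r)^{1/2}.\tag{6.6}$$

For $\varrho\in\{r/2,r/4\}$ put
$$Y_\varrho(\sigma):=\|w(\sigma)\|_{L^2(\Omega_\varrho)}+r\|Dw(\sigma)\|_{L^2(\Omega_\varrho)}\quad\text{on }]\tau-\varrho^2,\tau],$$
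and $Y_\varrho:=0$ elsewhere. Caccioppoli's inequality gives $\|Y_{r/2}\|_{L^2}\le c\,\mathcal E(r)^{1/2}$.

Let $\chi$ be a standard parabolic cut-off, equal to $1$ on $Z_{\varrho/2}$ and vanishing on $(\Omega\times[0,\tau])\setminus Z_\varrho$. Then $\chi w$ solves the adjoint equation with zero initial and boundary data, and with a source of norm at most $cr^{-2}Y_\varrho(\sigma)$. Apply Duhamel's formula, first with $\varrho=r/2$ and then with $\varrho=r/4$. By (1.1), interpolation and (1.2),
$$Y_{r/4}(\sigma)\le cr^{-1}\int_0^\sigma(\sigma-l)^{-1/2}Y_{r/2}(l)\,dl,\qquad\|v_p(\tau)\|\le cr^{-2}\int_0^\tau(\tau-l)^{-3/4}Y_{r/4}(l)\,dl.$$
On $]0,r^2[$ we have $\|l^{-1/2}\|_{L^{3/2}}=cr^{1/3}$ and $\|l^{-3/4}\|_{L^{6/5}}=cr^{1/6}$. Young's inequality gives $\|Y_{r/4}\|_{L^6}\le cr^{-2/3}\mathcal E(r)^{1/2}$, and Hölder's inequality then gives (6.6).

By (6.5) and (6.6), $\|v_p(\tau)\|\le c/r$. Since $R\asymp\tau^{1/2}$ and $J$ is arbitrary, (3.4) follows. Proposition 4.1 completes the proof. □

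**Remark 6.2.** The Dirichlet problems of [AT2, Section 9] have coefficients in $C^{\gamma+1/2}([0,T],C(\overline\Omega))$, so they lie above the threshold. There (0.3) gives the exponents $\frac34+\varepsilon$ for the gain and $\frac12+\varepsilon$ for the state, at best. Theorem 6.1(i) replaces them by $\frac12$ and $\frac14$, up to logarithms.

The last result shows that part (ii) fails when only some components are controlled, and that the threshold $\frac14$ in part (i) is exact.

**Theorem 6.3.** *Let $0<\delta<\frac14$ and $\beta=3/(4+8\delta)$. There is a real function $b\in C^\delta([0,1])$, of arbitrarily small norm, with the following property. Consider on $]0,\pi[$ the system*
$$\partial_ty_1=\partial_x^2y_1,\qquad\partial_ty_2=\partial_x^2y_2+b(1-t)\,\partial_x^2y_1,\qquad y(t,0)=(u(t),0),\quad y(t,\pi)=0,$$
*with $T=1$, $M=0$, $N=1$ and $P_T=1$. Then there are times $t_k<t_k'<1$, with $t_k\to1$, such that*
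$$\|B(t_k)^*P(t_k)\|\ge c(1-t_k)^{-\beta},\quad\|\varphi(t_k',t_k)\|\ge c(1-t_k')^{-\beta/2},\quad\|P'(t_k)\|\ge c(1-t_k)^{-2\beta}.$$

*Proof.* Let $\tau_k=2^{-k}$ and $h_k=\tau_k^{2\beta}$, where $k$ ranges over the integers so large that $h_k\le\tau_k/4$. For $0<\varepsilon\le1$ put
$$b(\sigma):=\varepsilon\sum_k(h_k-|\sigma-\tau_k|)_+^\delta,\qquad b_1(\sigma):=\int_0^\sigma b.$$
The summands have disjoint supports. Hence $\|b\|_{C^\delta}\le2\varepsilon$, and (6.1) holds with $\gamma=\delta$. Also
$$b_1(\sigma)\le c\varepsilon\sigma^{2\beta(1+\delta)}=c\varepsilon\sigma^{3/4+\beta}.$$
Until $\varepsilon$ is fixed, all constants are independent of it.

Let $\Delta$ be the Dirichlet Laplacian, and let $f_l$ be the coefficients of $f$ in the orthonormal sine basis. Set
$$K(\sigma)f:=\partial_x(e^{\sigma\Delta}f)(0)=\sqrt{2/\pi}\sum_{l\ge1}le^{-l^2\sigma}f_l.$$
For $\sigma\le2$ we have $\|K(\sigma)\|\asymp\sigma^{-3/4}$ and $\|K'(\sigma)\|\le c\sigma^{-7/4}$.

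The adjoint system has the solution
$$w_2=e^{\sigma\Delta}p_2,\qquad w_1=e^{\sigma\Delta}p_1+b_1(\sigma)\Delta e^{\sigma\Delta}p_2,$$
and $v_p=\partial_x(w_1+bw_2)(0)$. Therefore

$$v_p=K(\cdot)p_1+Sp_2,\qquad(Sf)(\sigma):=b(\sigma)K(\sigma)f+b_1(\sigma)K'(\sigma)f.\tag{6.7}$$

We first show that $S:L^2(0,\pi)\to L^2(0,1)$ has norm at most $c\varepsilon$. Its second term is bounded by $c\varepsilon\sigma^{\beta-1}\|f\|$, which is square integrable because $\beta>\frac12$. For the first term, the Cauchy–Schwarz inequality gives
$$|K(\sigma)f|^2\le c\sigma^{-1/2}\sum_ll^2e^{-l^2\sigma}|f_l|^2.$$
As $h_k^{1+2\delta}=\tau_k^{3/2}$, it follows that
$$\int_0^1b^2|K(\sigma)f|^2d\sigma\le c\varepsilon^2\sum_l|f_l|^2\sum_kl^2\tau_ke^{-l^2\tau_k/2}\le c\varepsilon^2\|f\|^2.$$

Now write $\tau=\tau_k$ and $h=h_k$. Start at $s=t_k:=1-\tau$ from $x=(0,f)$, where $f$ is the unit vector with $K(2\tau)f=\|K(2\tau)\|$. Its coefficients $f_l$ are positive.

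Since $J_s(\hat u)\le J_s(0)\le1$, we have $\|\hat u\|_{L^2}\le1$, and $p=\hat y(1)$ satisfies $\|p\|\le1$. By (6.7), the second component of $L_{s1}$ is $S^*$, up to time reversal and extension by zero. Hence

$$\|p_2-e^{\tau\Delta}f\|\le c\varepsilon.\tag{6.8}$$

Moreover $\hat u(1-\sigma)=-v_p(\sigma)$, so (6.7) gives $\|K(\cdot)p_1\|_{L^2(0,\tau)}\le c$. Apply (3.4) to the scalar heat equation, for which Theorem 6.1(i) provides the logarithmic weight. This yields

$$|K(\sigma)p_1|\le c\tau^{-1/2}\log(e/\tau),\qquad\tau/2\le\sigma\le\tau.\tag{6.9}$$

For the same values of $\sigma$,
$$K(\sigma)e^{\tau\Delta}f=K(\sigma+\tau)f\ge K(2\tau)f\ge c\tau^{-3/4}.$$
By (6.8) we may therefore fix $\varepsilon$, as small as we wish, so that $\operatorname{Re}K(\sigma)p_2\ge c\tau^{-3/4}$.

On $[\tau-h/2,\tau]$ we have $b\ge\varepsilon(h/2)^\delta$, and $h^\delta\tau^{-3/4}=h^{-1/2}=\tau^{-\beta}$. The two remaining terms of $v_p$ are $o(\tau^{-\beta})$, by (6.9) and the bound on $b_1$. So for large $k$,

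$$-\operatorname{Re}\hat u(r)\ge ch^{-1/2}\qquad\text{for }t_k\le r\le t_k':=t_k+h/2.\tag{6.10}$$

At $r=t_k$ this is the lower bound for the gain.

The $l$th coefficient of $\hat y_1(t_k')$ is
$$\sqrt{2/\pi}\;l\int_{t_k}^{t_k'}e^{-l^2(t_k'-r)}\hat u(r)\,dr.$$
By (6.10) its modulus is at least $clh^{1/2}$ when $l\le h^{-1/2}$. Summing the squares gives $\|\hat y(t_k')\|\ge ch^{-1/4}=c\tau^{-\beta/2}$.

Finally, let $a(t)$ be the diffusion matrix. Then $Gu=((1-x/\pi)u,0)$ and $[-A(t)]^{\alpha'}=a(t)^{\alpha'}(-\Delta)^{\alpha'}$. So Hypothesis 1.3 holds with any exponent $\alpha'<\frac14$. Since $P_T=1$, Corollary 4.3 applies, and (4.3) gives the lower bound for $P'$. □
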